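# A CRITICAL INDEX ALGORITHM FOR $\ell_p$ NEAREST POINT PROBLEMS ON SIMPLICIAL CONES USING POLYNOMIALLY MANY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

We study the problem of finding the point of a simplicial cone in $\mathbb R^n$ nearest to a given point $b$ in the $\ell_p$ norm, for fixed $p$ with $1<p<\infty$. For $p=2$, Murty and Fathi showed that the critical indices, those of the generators with positive weight in the solution, can be found from finitely many projections onto subspaces. We show that for every such $p$, and whatever the data, $O(n^7\log^2 n)$ exact $\ell_p$ projections onto linear hulls of faces and polynomially many further operations determine the nearest point and all the critical indices. Without any projection oracle, the nearest point is found to within $\varepsilon\|b\|_p$ in $n^{O(1)}\log\log(1/\varepsilon)$ operations. For rational $p$ and integer data bounded by $U$, this gives the exact set of critical indices in $n^{O(1)}\log\log U$ operations. Operations are on real numbers, a power counts as one operation, and the constants depend on $p$. The recent strongly polynomial algorithm for linear programming is used as a subroutine.

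*Key words:* Simplicial Cone, Nearest Point, $\ell_p$ Norm, Nonlinear Complementarity Problem, Projection, Critical Index.

## 1. Introduction

Let $A$ be a real $n\times m$ matrix whose columns $\Gamma=\{A_1,\dots,A_m\}$ are linearly independent, and let $N=\{1,\dots,m\}$. These columns generate the simplicial cone $\mathrm{Pos}(\Gamma)=\{A\alpha:\alpha\ge0\}$. Given $b\in\mathbb R^n$ and $1<p<\infty$, we seek the point of this cone nearest to $b$ in the $\ell_p$ norm. With $f(r)=\|r\|_p^p/p$, the problem is

$$\text{Minimize } f(A\alpha-b),\qquad\text{subject to }\alpha\ge0. \tag{1}$$

Its unique solution $\alpha^*$ is characterized by the complementarity problem

$$r=A\alpha-b,\quad y=\nabla f(r),\quad w=A^Ty,\qquad \alpha\ge0,\quad w\ge0,\quad \alpha^Tw=0, \tag{2}$$

which is nonlinear when $p\neq2$. An index $j$ is *critical* if $\alpha_j^*>0$. For $S\subset N$, let $\alpha^S$ minimize $f(A\alpha-b)$ subject only to $\alpha_j=0$ for $j\notin S$. Computing $\alpha^S$ will be called a *projection*. If $S$ is the set of critical indices, then $\alpha^S=\alpha^*$.

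Murty and Fathi [14] treated the case $p=2$, $m=n$. Their theorem certifies a critical index at a point of the cone where the tangent hyperplane to the sphere about $b$ passes through $0$ and has exactly one generator on the side of $b$. Their routine reaches such a point, or the solution, after finitely many projections onto subspaces. The only bound their argument supplies is exponential. The related methods of Wolfe and of Lawson and Hanson do take exponential time in the worst case [8, 9]. For quadratic objectives there are bounds that depend on the entries or the conditioning of the matrix [7, 10, 12].

For $p\ne2$, the abstract method of Gärtner [11] gives the exact solution with an expected number $e^{O(\sqrt n)}$ of projections. The high accuracy methods for $\ell_p$ problems [1, 5] have iteration bounds growing at least like $\log(1/\varepsilon)$. They do not yield the critical indices in polynomially many steps, because the general lower bound for a positive $\alpha_j^*$ is doubly exponentially small, even for small integer data.

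In Section 2 we solve (1) exactly with a number of projections and other operations polynomial in $n$ alone, for each fixed $p$. The result holds for a class of convex functions $f$ which need not be quadratic, separable or algebraic. In Section 3 we replace the $\ell_p$ projections by linear systems and obtain the two doubly logarithmic bounds stated in the abstract. To our knowledge, no bound of these kinds was known for any $p\ne2$. All bounds count operations on real numbers, including powers. We make no claim about bit complexity or practical speed.

## 2. A new algorithm

An *operation* is an arithmetic operation, a comparison, a power $x^t$ with $x>0$, or an evaluation of $f$ or $\nabla f$. We use the following result, due to OpenAI [16], in the form given by Li, Tang and Fang [13, Theorem 1].

*A linear program with real data, $k$ inequalities and $l$ variables can be solved exactly and deterministically with $O(lk^2+k^{50})$ arithmetic operations and comparisons.*

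For a program in standard form, an optimum solution can be turned into an optimum vertex by elimination.

The algorithm records the largest value of each $\alpha_j$ among nearly optimal points. As the tolerance decreases, these values behave piecewise like powers of the tolerance. We estimate the exponents from earlier values, extrapolate, and use the extrapolation to choose the faces on which to project. Coordinatewise maxima of this kind were used for linear programming by Allamigeon et al. [2]. Measuring progress by the ratio of a coordinate to its final value is related to an argument of Natura [15].

### 2.1. Definitions and notation

We assume $n\ge2$ and $b\neq0$. Logarithms are to base 2, and $I_i$ is the $i$th unit vector. Let $V(t)=\mathrm{sign}(t)|t|^{p/2}$, and put

$$d(r,s)=\Big(\sum_i (V(r_i)-V(s_i))^2\Big)^{1/2},\qquad D(r,s)=f(r)-f(s)-\nabla f(s)^T(r-s).$$

The metric $d$ is a form of the quasi-norm used for the $p$-Laplacian [3]. For $\kappa\geq1$, a differentiable function $f$ is called *$(p,\kappa)$-regular* if $f(0)=0$, $\nabla f(0)=0$ and

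$$\kappa^{-1}d(r,s)^2\le D(r,s)\le\kappa\, d(r,s)^2\qquad\text{for all } r,s. \tag{3}$$

Such a function is nonnegative, strictly convex and coercive. Adding $D(r,s)$ and $D(s,r)$ gives

$$(\nabla f(r)-\nabla f(s))^T(r-s)\ge 2\kappa^{-1}d(r,s)^2. \tag{4}$$

The function $\|r\|_p^p/p$ is regular with $\kappa$ depending only on $p$. It suffices to check this in one variable. There $D/d^2$ is homogeneous of degree zero, is positive and continuous for $r\ne s$, and tends to $2(p-1)/p^2$ at points with $r=s\ne0$. So it extends to a positive continuous function on the unit circle. The case $p=2$ includes every strongly convex function with Lipschitz gradient and minimum $f(0)=0$.

Throughout Section 2, $f$ is any $(p,\kappa)$-regular function. The letter $C$ denotes a positive constant depending only on $p$ and $\kappa$, which may change between occurrences. The same convention applies to $O(\cdot)$.

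The *residual* of $\alpha$ is $A\alpha-b$. Let $(\alpha^*,r^*,y^*,w^*)$ solve (2), and let $f^*=f(r^*)$. For $\rho\geq 0$, a vector $\alpha\ge0$ with residual $r$ is a *$\rho$-solution* if $f(r)-f^*\le\rho^2$. Since $f(r)-f^*=\alpha^Tw^*+D(r,r^*)$, every $\rho$-solution satisfies

$$d(r,r^*)\le\sqrt\kappa\,\rho,\qquad \alpha^Tw^*\le\rho^2. \tag{5}$$

For $\rho>0$, let $Z_j(\rho)$ be the maximum of $\alpha_j$ over all $\rho$-solutions. It is finite, positive and nondecreasing. Convex combinations with $\alpha^*$ show that $Z_j(\rho)/\rho^2$ is nonincreasing. Also

$$\alpha_j^*\le Z_j(\rho),\qquad w_j^*Z_j(\rho)\le\rho^2. \tag{6}$$

Finally, let $\theta=\min\{2/p,\,2-2/p\}$ and $\Lambda=\{0,\,2/p,\,1,\,2\}$, and define

$$\omega_i(s,\rho)=\rho\max\{|V(s_i)|,\rho\}^{2/p-1},\qquad \bar\omega_i(s,\rho)=\rho^2/\omega_i(s,\rho).$$

Both are taken to be $0$ at $\rho=0$. Thus $\omega_i=\rho|s_i|^{1-p/2}$ for $0<\rho\le|V(s_i)|$, and $\omega_i=\rho^{2/p}$ for larger $\rho$. If $\beta$ is either of these two functions of $\rho$, then

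$$t^{\theta}\beta(\rho)\le\beta(t\rho)\le t^{2-\theta}\beta(\rho)\qquad\text{for }t\ge1. \tag{7}$$

### 2.2. Some results

**Lemma 1.** *Let $r,s\in\mathbb R^n$ and $\delta_i=|V(r_i)-V(s_i)|$.*

(i) *$C^{-1}\omega_i(s,\delta_i)\le|r_i-s_i|\le C\omega_i(s,\delta_i)$.*

(ii) *If $|r_i-s_i|\le t\,\omega_i(s,\rho)$ with $t\ge1$, then $\delta_i\le Ct^{1/\theta}\rho$.*

(iii) *If $d(r,s)\le\rho$, then $|r_i-s_i|\le C\omega_i(s,\rho)$ and $|\nabla_if(r)-\nabla_if(s)|\le C\bar\omega_i(s,\rho)$.*

**Proof.** The ratio $|r_i-s_i|/\omega_i(s,\delta_i)$ is homogeneous of degree zero in $(r_i,s_i)$. It is positive and continuous off the diagonal, and tends to $2/p$ at nonzero diagonal points. This proves (i). Part (ii) and the first half of (iii) follow from (i) and (7).

For the second half of (iii), we may assume $\rho>0$. Let $z=r\pm\omega_i(s,\rho)I_i$. By (ii), $d(z,s)\le C\rho$. Hence

$$(\nabla f(r)-\nabla f(s))^T(z-r)=D(z,s)-D(z,r)-D(r,s)\le C\rho^2 .$$

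Divide by $\omega_i(s,\rho)$. ∎

**Lemma 2.** *Let $s$ be the residual of a $\rho$-solution, $\rho>0$. For a suitable constant $C_1$, the polytope*

$$P(s,\rho)=\{\alpha\ge0:\ \nabla f(s)^T(r-s)\le\rho^2,\ \ |r_i-s_i|\le C_1\omega_i(s,\rho)\text{ for all }i\},$$

*where $r=A\alpha-b$, contains every $\rho$-solution. The numbers $u_j=\max\{\alpha_j:\alpha\in P(s,\rho)\}$ satisfy $Z_j(\rho)\le u_j\le CnZ_j(\rho)$.*

**Proof.** For a $\rho$-solution we have $\nabla f(s)^T(r-s)\le f(r)-f(s)\le\rho^2$, and $d(r,s)\le2\sqrt\kappa\rho$ by (5). Lemma 1(iii) and (7) give $C_1$. Conversely, on $P(s,\rho)$ we have $D(r,s)\le Cn\rho^2$ by Lemma 1(ii), and therefore $f(r)-f^*\le Cn\rho^2$. Now use the monotonicity of $Z_j(\rho)/\rho^2$. ∎

The next lemma is a version of the iterative refinement of [1].

**Lemma 3.** *Given $\rho>0$ and a $\rho$-solution, a $(\rho/2)$-solution can be found by solving $O(1)$ linear programs with $O(n^2)$ constraints.*

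**Proof.** Let $s$ be the given residual and $\varphi(t)=|t|^p/p$. Let $\psi_i(x)$ be a constant multiple of $\varphi(s_i+x)-\varphi(s_i)-\varphi'(s_i)x$, chosen so that

$$D(r,s)\le\sum_i\psi_i(r_i-s_i),\qquad \psi_i(r_i-s_i)\le C(V(r_i)-V(s_i))^2 .$$

For small $\eta>0$ put $r'=s+\eta(r^*-s)$. Lemma 1(i) and (7) give $d(r',s)\le C\eta^{1/(2-\theta)}d(r^*,s)$. Since $2/(2-\theta)>1$, we can fix $\eta\in(0,1)$, depending only on $p$ and $\kappa$, so that $\sum_i\psi_i(r_i'-s_i)\le\eta D(r^*,s)$. Then

$$\nabla f(s)^T(r'-s)+\sum_i\psi_i(r'_i-s_i)\le-\eta\,(f(s)-f^*).$$

The convex function $\psi_i$ lies between $0$ and $C\rho^2$ for $|x|\le2C_1\omega_i(s,\rho)$. It therefore has Lipschitz constant at most $C\rho^2/\omega_i(s,\rho)$ for $|x|\le C_1\omega_i(s,\rho)$. Interpolation at $O(n)$ equally spaced points of the latter interval gives a convex piecewise linear function $\hat\psi_i$ with $\psi_i\le\hat\psi_i\le\psi_i+\eta\rho^2/(8n)$.

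Minimize $\nabla f(s)^T(r-s)+\sum_i\hat\psi_i(r_i-s_i)$ over $P(s,\rho)$. This is a linear program, and the point with residual $r'$ is feasible for it. Its solution satisfies

$$f(r)-f^*\le(1-\eta)(f(s)-f^*)+\eta\rho^2/8 .$$

So it is again a $\rho$-solution, and $O(1/\eta)$ repetitions with the same $\rho$ bring the gap below $\rho^2/4$. ∎

Let $X$ be a real matrix with $O(n)$ rows and columns. A *scale* of $X$ is a sum of at most $h$ terms $c\log|\mu|$, where $\mu$ is a nonzero minor of $X$ and $c$ belongs to a fixed finite set of real numbers. In our applications, $h$ and this set depend only on $p$.

The first part of the next proof is the polynomial counting bound on dissociated minors from [16]; see [13, Section 4.2]. The second part is a form of a lemma of Goemans; see [17].

**Lemma 4.** *There is a number $E_0=O(n^2\log n)$, independent of the entries of $X$, such that every sequence of scales of $X$ with $x_1\ge E_0$ and $x_{i+1}\ge2x_i$ has length $O(n^2\log^2n)$.*

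**Proof.** Let $K=\lceil C n^2\log n\rceil$ with $C$ large. Call a list of nonzero minors *separated* if the sums of $\log|\mu|$ over any two distinct sublists differ by more than $K$.

Suppose a separated list has $K$ members. Regard the $O(n^2)$ entries of $X$ as indeterminates, and form the $2^K$ products over sublists. Any sum of a subcollection of these products has degree $O(Kn)$ and integer coefficients of $O(Kn\log n)$ bits. It is thus specified by $2^{O(n^2\log(Kn))}$ bits, which is fewer than $2^K$. So two of the $2^{2^K}$ subcollections have the same sum, and the products satisfy a nontrivial relation with coefficients $0,\pm1$. When this relation is evaluated at $X$, its largest term exceeds each other term in absolute value by a factor greater than $2^K$. This is impossible.

Hence a maximal separated list $\mu_1,\dots,\mu_k$ has $k<K$. By maximality, the logarithm of the absolute value of any nonzero minor is within $K$ of a combination of the $\log|\mu_i|$ with coefficients $0,\pm1$. Every scale is therefore within $O(K)$ of a number $v^Tg$. Here $g$ is the fixed vector of the $O(K)$ numbers $c\log|\mu_i|$, and $v$ is an integer vector with $\|v\|_\infty\le h$.

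Take $E_0$ to be at least four times the bound on this error. The approximations to $x_1,x_3,x_5,\dots$ are then positive, and each is at least twice the previous one. If there are $t$ of them, their $2^t$ subset sums are distinct, and so are the subset sums of their integer vectors. Thus $2^t\le(2th+1)^{O(K)}$, which gives $t=O(K\log K)$. ∎

**Lemma 5.** *There are continuous piecewise linear functions $g_j$ on $\mathbb R$, $j\in N$, with finitely many pieces, and a constant $C_2$, such that*

$$|g_j(T)+\log Z_j(2^{-T})|\le C_2\log n .$$

*Every piece has the form $eT+\gamma$, where $e\in\Lambda$ and $\gamma$ is a scale of a single matrix $X^*$. The entries of $\alpha^*$ and $w^*$ are among those of $X^*$.*

**Proof.** Apply Lemma 2 with $s=r^*$. In the variable $x=\alpha-\alpha^*$, the polytope $P(r^*,\rho)$ is

$$-x\le\alpha^*,\qquad \pm Ax\le C_1\omega(r^*,\rho),\qquad (w^*)^Tx\le\rho^2 .$$

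Write this as $Gx\le\beta(\rho)$, and note that $\beta(\rho)\ge0$. By duality,

$$u_j=\min_\pi\,\big(\alpha_j^*+\pi^T\beta(\rho)\big),$$

where $\pi$ ranges over the vertices of $\{\pi\ge0:G^T\pi=I_j\}$. Their nonzero coordinates are ratios of minors of $[G^T\ I]$.

Each expression being minimized is a positive sum of $O(n)$ nonnegative terms. Omit the factor $C_1$ and replace each sum by its largest term. This changes $u_j$ by a factor $O(n)$. Let $g_j(T)$ be minus the logarithm of the result at $\rho=2^{-T}$. The assertions follow, with $X^*$ the block diagonal matrix formed from $[G^T\ I]$, $\alpha^*$, $w^*$ and $r^*$. ∎

The functions $g_j$ are used only in the analysis. The next lemma turns any point whose residual is close to $r^*$ into a feasible point of certified accuracy.

**Lemma 6.** *Let $\alpha^0\in\mathbb R^m$ be arbitrary, with residual $s$, and let $R=d(s,r^*)$. Without knowing $R$, one can compute a number $\rho\le2^{O(n^2\log n)}R$ and a $\rho$-solution by solving $O(n^2\log^2n)$ linear programs with $O(n)$ constraints.*

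**Proof.** Put $y^0=\nabla f(s)$ and $w^0=A^Ty^0$. Let $Q$ be the polyhedron of nonnegative vectors $(\alpha,w,\xi^+,\xi^-,\zeta^+,\zeta^-)$ satisfying

$$A\alpha-b=s+\xi^+-\xi^-,\qquad w=A^T(y^0+\zeta^+-\zeta^-),$$

$$\alpha^Tw^0+w^T\alpha^0\le(\alpha^0)^Tw^0 .$$

With $r=A\alpha-b$ and $y=y^0+\zeta^+-\zeta^-$, the last inequality is equivalent to

$$\alpha^Tw\le(r-s)^T(y-y^0). \tag{8}$$

The *height* of a point of $Q$ is the least $h\ge0$ such that $\xi_i^\pm\le\omega_i(s,h)$ and $\zeta_i^\pm\le\bar\omega_i(s,h)$ for all $i$. We abbreviate these $4n$ conditions to $x_l\le\beta_l(h)$. By (4) and Lemma 1(iii), the solution of (2) gives a point of $Q$ of height at most $CR$.

We first show that a point of height $h$ gives an $(n^Ch)$-solution. By (2) and (8),

$$(r-r^*)^T(y-y^*)=(\alpha-\alpha^*)^T(w-w^*)\le\alpha^Tw\le(r-s)^T(y-y^0)\le nh^2 .$$

Expanding the left side about $(s,y^0)$ and cancelling $(r-s)^T(y-y^0)$, we obtain

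$$(s-r^*)^T(y^0-y^*)\le|(r-s)^T(y^0-y^*)|+|(s-r^*)^T(y-y^0)| .$$

The left side is at least $2R^2/\kappa$. If $R>h$, the right side is at most $CnR^2(h/R)^\theta$, by Lemma 1(iii) and (7). So in all cases $R\le n^Ch$. Also $d(r,s)\le n^Ch$ by Lemma 1(ii). By convexity and Lemma 1(iii), applied with center $s$,

$$f(r)-f^*\le(\nabla f(r)-y)^T(r-r^*)+w^T(\alpha-\alpha^*)\le n^Ch^2 .$$

It remains to find a point of small height. Let $h_0$ be the least height of a vertex of $Q$. If $R=0$, the face on which all $x_l$ vanish is nonempty, so $h_0=0$. If $R>0$, a vertex minimizing $\sum_l x_l/\beta_l(CR)$ has objective value at most $4n$, so $h_0\le n^CR$ by (7).

Start at any vertex. Given a vertex of height $h>0$, move to a vertex minimizing $\sum_l x_l/\beta_l(h)$, and call its height $h'$. By (7), the minimum is at most $t=4n(h_0/h)^\theta$. If $t\le1$, then (7) gives $h'\le h\sqrt t$. In particular, $h'=0$ when $h_0=0$. When $h_0>0$,

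$$\log(h'/h_0)\le(1-\theta/4)\log(h/h_0)\qquad\text{provided }\log(h/h_0)\ge(2/\theta)\log 4n .$$

A nonzero coordinate of a vertex is a ratio of minors of the data of $Q$ in standard form. The height of the vertex is a power of one such coordinate, possibly multiplied by a power of some $|s_i|$. The exponents come from a finite set depending only on $p$. So all the numbers $\log(h/h_0)$ are scales of one matrix. By Lemma 4, they fall to $O(n^2\log n)$ within $O(n^2\log^2n)$ moves. Make this many moves, stopping earlier at height zero, and keep the lowest vertex found. ∎

A basis chosen from a finite family of vectors is *$H$-dominant* if every member of the family has coordinates of absolute value at most $H$ in that basis. The next lemma is an estimate of the type of Céa's lemma for Galerkin approximations; compare [3].

**Lemma 7.** *Let $\rho>0$ and $H\ge1$, and let $u>0$ satisfy*

$$\alpha_j^*\le Hu_j,\qquad u_jw_j^*\le H\rho^2\qquad\text{for all }j\in N. \tag{9}$$

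*Give the vector $u_jA_j$ the number $j$, and the vector $\omega_i(r^*,\rho)I_i$ the number $m+i$. Let $B$ index an $H$-dominant basis of this family, and let $S=B\cap N$. Then the residual $r$ of $\alpha^S$ satisfies $d(r,r^*)\le(nH)^C\rho$.*

**Proof.** Consider first any $\alpha$ supported on $S$, with residual $r$, and any $y$ with $A_j^Ty=0$ for $j\in S$. Put

$$x_i=\frac{r_i-r_i^*}{\omega_i(r^*,\rho)},\qquad z_i=\frac{y_i-y_i^*}{\bar\omega_i(r^*,\rho)}. \tag{10}$$

Expand $r-r^*$ in the basis $B$. Its coordinate on a member $m+i$ equals that of $-A\alpha^*$, so it is at most $nH^2$ in absolute value. Since $r-r^*=\sum_i x_i\omega_i(r^*,\rho)I_i$, its coordinate on a member $j\in S$ is at most $nH\|x\|_\infty$ in absolute value.

The inner product of $y-y^*$ with vector number $m+i$ is $\rho^2z_i$. Its inner product with vector number $j\in S$ is $-u_jw_j^*$. Since $(r-r^*)^T(y-y^*)=\rho^2x^Tz$, we conclude that

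$$|x^Tz|\le n^2H^2(\|x\|_\infty+\|z\|_\infty). \tag{11}$$

Now take $\alpha=\alpha^S$ and $y=\nabla f(r)$, and suppose that $t=d(r,r^*)/\rho\ge1$. By (4), $x^Tz\ge2t^2/\kappa$. By Lemma 1(iii) and (7), both norms in (11) are at most $Ct^{2-\theta}$. Hence $t^\theta\le Cn^2H^2$. ∎

**Lemma 8.** *Let $c_1,\dots,c_{m+n}$ span $\mathbb R^n$, and let $e_1,\dots,e_{m+n}\in\Lambda$. With polynomially many operations one can list $O(n^2)$ index sets such that, for every $\lambda\in(0,1]$, one of them indexes a $(4n)^n$-dominant basis of the family $\{\lambda^{e_l}c_l\}$.*

**Proof.** For an $n$-element set $B$, let $\sigma(B)=\sum_{l\in B}e_l$. This takes $O(n^2)$ values. Let $\Phi_\sigma$ be the sum of $\det(c_l:l\in B)^2$ over the sets with $\sigma(B)=\sigma$. By the Cauchy–Binet formula, these numbers can be obtained by interpolating $\det\sum_l t_lc_lc_l^T$ as a polynomial in two variables $t,t'$. Here $t_l=1,t',t,t^2$ for $e_l=0,2/p,1,2$ respectively, with $t$ in place of $t'$ if $p=2$.

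Put $F(\lambda)=\max_\sigma\Phi_\sigma\lambda^{2\sigma}$. At the value $\lambda$, every basis has squared determinant at most $F(\lambda)$, and some basis has squared determinant at least $4^{-n}F(\lambda)$.

For a given $\lambda$, choose a basis greedily, each time taking the vector farthest from the span of those already chosen [6]. In the resulting orthonormal frame, the $k$th coordinate of any vector of the family is bounded by the $k$th of these distances. Hadamard's inequality shows that no squared determinant exceeds the greedy one by a factor greater than $n^n$. So the greedy one is at least $F(\lambda)/H$, where $H=(4n)^n$.

Split $(0,1]$ into $O(n^2)$ intervals on each of which $F$ is a single power. On an interval $[\lambda_1,\lambda_2]$ with $\lambda_1>0$, take the greedy basis at $\sqrt{\lambda_1\lambda_2}$. The ratio of its squared determinant to $F$ is a monomial in $\lambda$. This ratio is at most 1 at both ends and at least $1/H$ at their geometric mean, so it is at least $1/H^2$ throughout.

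On the interval adjacent to $0$, take the greedy basis at a $\lambda$ so small that all other terms in the definition of $F$ are below $F(\lambda)/H$. This basis belongs to the leading term, so its ratio is constant on the interval and at least $1/H$. In both cases Cramer's rule gives $H$-dominance. ∎

### 2.3. Routine for finding the critical indices

Let $4\delta$ be the least distance between distinct elements of $\Lambda$. Put $q=\lceil4/\delta\rceil$ and $M=mq+1$. Let $E=\lceil C_3n^2\log n\rceil$, where $C_3$ is sufficiently large in terms of $p$ and $\kappa$. None of the other constants depends on $C_3$. Stage $k$ consists of Steps 1 to 4 and begins with a $\rho_k$-solution.

*Initial step:* The vector $0$ is a $\rho_0$-solution for $\rho_0=\sqrt{f(-b)}$. Compute the corresponding vector $u^0$ of Lemma 2. Use Lemma 3 to obtain a $\rho_1$-solution with $\rho_1=2^{-E}\rho_0$. Set $k=1$.

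*Step 1:* Let $s$ be the residual of the current $\rho_k$-solution, and compute its vector $u^k$ by Lemma 2. Call $i$ *large* if $|V(s_i)|\ge2\sqrt\kappa\rho_k$, and *small* otherwise. Put $c_j=u_j^kA_j$ for $j\in N$, and $c_{m+i}=\omega_i(s,\rho_k)I_i$. Put $e_{m+i}=1$ for large $i$, and $e_{m+i}=2/p$ for small $i$.

*Step 2:* Do the following for each $l$ with $\max\{0,k-M\}\le l<k$. For $j\in N$, let $e_j$ be an element of $\Lambda$ nearest to

$$\frac{\log(u_j^l/u_j^k)}{\log(\rho_l/\rho_k)}. \tag{12}$$

This needs only comparisons of powers. Form the list of Lemma 8, and compute the projection $\alpha^{B\cap N}$ for each $B$ in the list.

*Step 3:* Apply Lemma 6 to every projection from Step 2. Among the resulting $\rho$-solutions and the current $\rho_k$-solution, keep one with the least $\rho$. If $\rho=0$, it is $\alpha^*$ and its support is the set of critical indices; terminate.

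*Step 4:* Use Lemma 3 to obtain a $\rho_{k+1}$-solution with $\rho_{k+1}=2^{-2E}\rho$. Increase $k$ by one and go to Step 1.

### 2.4. Discussion

Write $T_k=-\log\rho_k$, so that $T_{k+1}\ge T_k+E$. A stage is *completed* if it reaches Step 4. A completed stage $k$ is *exceptional* if

$$3\sqrt\kappa\,\rho_{k+1}<|V(r_i^*)|\le3\sqrt\kappa\,\rho_k$$

for some $i$, and *ordinary* otherwise. There are at most $n$ exceptional stages.

Let $N^*$ be the set of $j$ for which $\alpha_j^*>0$ or $w_j^*>0$. For these indices define

$$a_j(T)=\log\frac{Z_j(2^{-T})}{\alpha_j^*},\quad e_j^*=0\qquad\text{if }\alpha_j^*>0,$$

$$a_j(T)=\log\frac{2^{-2T}}{w_j^*Z_j(2^{-T})},\quad e_j^*=2\qquad\text{if }w_j^*>0 .$$

Each $a_j$ is nonincreasing, and it is nonnegative by (6).

**Lemma 9.** *Let stage $k$ be ordinary, and let $e$ be any exponent vector used in its Step 2. Then some $j\in N^*$ satisfies*

$$|e_j-e_j^*|\,(T_{k+1}-T_k)>a_j(T_k)+2C_2\log n .$$

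**Proof.** Suppose not. Put $\rho=\rho_{k+1}$, $\lambda=\rho/\rho_k$ and $u_j=\lambda^{e_j}u_j^k$. Then $2^{-a_j(T_k)}\le n^C\lambda^{|e_j-e_j^*|}$ for all $j\in N^*$. By Lemma 2, this gives $\alpha_j^*\le n^Cu_j$ when $\alpha_j^*>0$. When $w_j^*>0$, it gives

$$u_jw_j^*\le Cn\,\lambda^{e_j}\rho_k^2\,2^{-a_j(T_k)}\le n^C\rho^2 .$$

So (9) holds with $H=n^C$.

If $i$ is large, (5) shows that $V(r_i^*)/V(s_i)\in[1/2,3/2]$ and $|V(r_i^*)|\ge\rho_k$. If $i$ is small, then $|V(r_i^*)|\le3\sqrt\kappa\rho_k$, and since the stage is ordinary, $|V(r_i^*)|\le3\sqrt\kappa\rho$. In both cases $\lambda^{e_{m+i}}\omega_i(s,\rho_k)$ is within a constant factor of $\omega_i(r^*,\rho)$.

By Lemma 8, some listed set $B$ therefore satisfies the hypotheses of Lemma 7 with $H=2^{O(n\log n)}$. The residual of its projection is within distance $2^{O(n\log n)}\rho$ of $r^*$ in the metric $d$. By Lemma 6 and the choice of $E$, the radius kept in Step 3 is at most $2^E\rho$. Step 4 then gives $\rho_{k+1}\le2^{-E}\rho_{k+1}$, a contradiction. ∎

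**Theorem 1.** *Fix $p\in(1,\infty)$ and $\kappa\ge1$, and let $f$ be $(p,\kappa)$-regular, for instance $f(r)=\|r\|_p^p/p$ with its constant $\kappa$. For every real $A$ with independent columns and every $b$, the routine finds $\alpha^*$ and all the critical indices. It uses $O(n^7\log^2n)$ exact projections, $O(n^9\log^4n)$ linear programs of polynomial size, and polynomially many other operations. Apart from the projections, it thus takes $O(n^c)$ operations, where $c$ is an absolute constant.*

**Proof.** The output is correct by Lemma 6. We bound the number of stages in three steps.

(a) *If stage $k$ is ordinary, some $g_j$ has a breakpoint in $(T_{k-1},T_{k+1})$.*

Otherwise all the $g_j$ are linear on $[T_{k-1},T_{k+1}]$. For $l=k-1$, Lemmas 2 and 5 show that (12) differs from the slope of $g_j$ by $O(\log n)/E<\delta$. So $e_j$ equals that slope. For every $j\in N^*$, Lemma 5 then gives

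$$|e_j-e_j^*|(T_{k+1}-T_k)\le a_j(T_k)-a_j(T_{k+1})+2C_2\log n .$$

Since $a_j(T_{k+1})\ge0$, this contradicts Lemma 9.

Now put $\bar a_j=\max\{a_j,E\}$. Say that $j\in N^*$ *drops* in stage $k$ if $\lfloor\log\bar a_j(T_{k+1})\rfloor<\lfloor\log\bar a_j(T_k)\rfloor$.

(b) *Each $j$ drops in $O(n^2\log^2n)$ ordinary stages.*

Let $k_1<k_2<\cdots<k_t$ be such stages. By (a), choose in each interval $(T_{k_i-1},T_{k_i+1})$ a breakpoint $\tau_i$ of one of the functions $g_1,\dots,g_m$. The stages $k_{i+1},k_{i+2},k_{i+3}$ lie between $\tau_i$ and $\tau_{i+5}$. Hence $\bar a_j(\tau_i)>4\bar a_j(\tau_{i+5})$. Retain every fifth $\tau_i$, and discard the last one retained. At the remaining points the values of $a_j$ exceed $4E$, and successive values have ratio greater than 4.

A breakpoint $\tau$ has the form $(\gamma-\gamma')/(e'-e)$, where $eT+\gamma$ and $e'T+\gamma'$ are two pieces from Lemma 5. Moreover, $a_j(\tau)$ is within $C_2\log n\le E$ of

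$$-g_j(\tau)-\log\alpha_j^*\qquad\text{or}\qquad g_j(\tau)-2\tau-\log w_j^*,$$

as the case may be. These numbers are scales of $X^*$, with a number of terms and a set of coefficients depending only on $p$. At the remaining points they exceed $E\geq E_0$, and successive ones have ratio at least 2. Lemma 4 gives $t=O(n^2\log^2n)$.

(c) *There are no $M+1$ consecutive ordinary stages in which no index drops.*

Suppose that $l,\dots,l+M$ are such stages. For $l<k\le l+M$, let

$$W_k=\{j\in N^*:\ \bar a_j(T_l)>\delta(T_k-T_l)\}.$$

These sets are nonincreasing in $k$. Consider the exponents that stage $k$ computes from this $l$. By Lemma 2, for $j\in N^*$ the number (12) differs from $e_j^*$ by at most

$$\frac{a_j(T_l)-a_j(T_k)+O(\log n)}{T_k-T_l}.$$

For $j\notin W_k$ this is less than $2\delta$, so $e_j=e_j^*$.

The index $j$ supplied by Lemma 9 therefore belongs to $W_k$, and in particular $W_k\ne\emptyset$. For this index, $T_{k+1}-T_k$ is at least $a_j(T_k)/2$ and at least $E$. Since $j$ has not dropped,

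$$T_{k+1}-T_k\ge\tfrac12\bar a_j(T_k)\ge\tfrac14\min_{j'\in W_k}\bar a_{j'}(T_l).$$

If $W_{k+q}=W_k$ with $k+q\le l+M$, adding $q$ of these inequalities gives $\delta(T_{k+q}-T_l)\ge\min_{j\in W_k}\bar a_j(T_l)$. This contradicts the definition of $W_{k+q}$. So the set loses an element every $q$ stages, and $W_{l+1+mq}=W_{l+M}$ is empty. This contradiction proves (c).

By (b), only $O(n^3\log^2n)$ completed stages are exceptional or contain a drop. By (c), the routine terminates after $O(n^4\log^2n)$ stages. Each stage uses $O(n^3)$ projections and $O(n^5\log^2n)$ linear programs. The last assertion follows from [13]. ∎

## 3. The algorithm without projections

For $p\ne2$, a projection is itself a nonlinear problem. We now take $f(r)=\sum_i\varphi(r_i)$ with $\varphi(t)=|t|^p/p$, and replace each projection in Step 2 by a Newton step.

Given a listed set $B$, let $S=B\cap N$. Solve the following linear system for $(\alpha,y)$, where $r=A\alpha-b$, and pass $\alpha$ to Step 3:

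$$\begin{aligned}
&\alpha_j=0\ \ (j\notin S),\qquad A_j^Ty=0\ \ (j\in S),\\
&y_i=\varphi'(s_i)+\varphi''(s_i)(r_i-s_i)&&(i\text{ large}),\\
&y_i=0&&(i\text{ small},\ m+i\in B),\\
&r_i=0&&(i\text{ small},\ m+i\notin B).
\end{aligned} \tag{13}$$

This square system is nonsingular. Indeed, a solution of the homogeneous system, in which $r=A\alpha$, satisfies

$$0=\alpha^TA^Ty=\sum_{i\text{ large}}\varphi''(s_i)r_i^2 .$$

So $r_i=y_i=0$ for large $i$. Then $A\alpha=\sum_{m+i\in B}r_iI_i$ is a linear relation among the members of $B$, which forces $\alpha=0$. Also $y$ is orthogonal to every member of $B$, so $y=0$.

**Lemma 10.** *In stage $k$, let $\rho\le\rho_k$, and let $u$, $H$ and $B$ satisfy the hypotheses of Lemma 7. Suppose that $|V(r_i^*)|\le3\sqrt\kappa\rho$ for all small $i$, and that*

$$\rho\,|V(r_i^*)|\ge\rho_k^2\qquad\text{for all large }i. \tag{14}$$

*Then the solution of (13) satisfies $d(r,r^*)\le(nH)^C\rho$.*

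**Proof.** Define $x$ and $z$ by (10). Inequality (11) applies to them.

For small $i$, we have $|r_i^*|\le C\omega_i(r^*,\rho)$ and $|y_i^*|=|r_i^*|^{p-1}\le C\bar\omega_i(r^*,\rho)$. Thus $|z_i|\le C$ if $m+i\in B$, and $|x_i|\le C$ otherwise.

For large $i$, the numbers $s_i$ and $r_i^*$ have the same sign and are within a constant factor of each other. Also $|s_i-r_i^*|\le C\rho_k|r_i^*|^{1-p/2}$, by (5) and Lemma 1(iii). Taylor's theorem and (14) give

$$|\varphi'(s_i)+\varphi''(s_i)(r_i^*-s_i)-y_i^*|\le C\rho_k^2/|r_i^*|\le C\bar\omega_i(r^*,\rho).$$

Hence $|z_i-\gamma_ix_i|\le C$, where $\gamma_i=\varphi''(s_i)|r_i^*|^{2-p}$ lies between $1/C$ and $C$.

Let $Y=1+\max\{|x_i|:i\text{ large}\}$, with $Y=1$ if no index is large. We have shown that $|x_i|\le CY$ when $m+i\notin B$, and that $|z_i|\le CY$ when $m+i\in B$.

For $m+i\in B$, the corresponding coordinate of $r-r^*$ in the basis $B$ is at most $nH^2$ in absolute value. This coordinate equals $x_i$ plus a combination of the $x_{i'}$ with $m+i'\notin B$, with coefficients bounded by $H$. So $|x_i|\le CnH^2Y$.

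For $m+i\notin B$, expand $\omega_i(r^*,\rho)I_i$ in the basis and take the inner product with $y-y^*$. This gives $|z_i|\le CnH^2Y$. Altogether,

$$L:=\|x\|_\infty+\|z\|_\infty\le CnH^2Y .$$

Finally, $x_iz_i\ge-CL$ for small $i$, and $x_iz_i\ge x_i^2/C-CL$ for large $i$. So (11) gives $(Y-1)^2\le Cn^2H^2L\le Cn^3H^4Y$. Hence $L\le(nH)^C$, and Lemma 1(ii) completes the proof. ∎

**Theorem 2.** *Fix $p\in(1,\infty)$. For every real $A$ with independent columns, every $b$ and every $\varepsilon\in(0,1/4]$, a vector $\alpha\ge0$ with*

$$\|A\alpha-A\alpha^*\|_p\le\varepsilon\|b\|_p$$

*can be computed with $O(n^c\log\log(1/\varepsilon))$ arithmetic operations, comparisons and powers, where $c$ is an absolute constant.*

**Proof.** Run the modified routine, stopping also as soon as $\rho_k\le\varepsilon'\rho_0$, where $\varepsilon'<1$. We have $|V(r_i^*)|^2\le\|b\|_p^p=p\rho_0^2$. By (5), Lemma 1(iii) and (7), the final residual satisfies

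$$|r_i-r_i^*|\le C(\varepsilon')^\theta\omega_i(r^*,\rho_0)\le C(\varepsilon')^\theta\|b\|_p .$$

So $\varepsilon'=(\varepsilon/(Cn))^{1/\theta}$ gives the required accuracy.

Enlarge the class of exceptional stages to include every completed stage in which (14) fails for $\rho=\rho_{k+1}$. Suppose it fails for the index $i$, and put $t_k=|V(r_i^*)|/\rho_k$. Then $t_k\ge1$ and $t_{k+1}\ge\max\{2,t_k^2\}$. The sequence $t_k$ is increasing, and $t_k\le\sqrt p/\varepsilon'$ in every stage that is executed. So the total number of exceptional stages is $O(n\log\log(1/\varepsilon'))$.

In the remaining completed stages, Lemma 9 holds with Lemma 10 in place of Lemma 7 in its proof. Parts (a), (b) and (c) of the proof of Theorem 1 are unchanged. The number of stages is therefore

$$O\big(n^4\log^2n+n^2\log\log(1/\varepsilon)\big),$$

and each stage takes a number of operations polynomial in $n$. ∎

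**Corollary 1.** *Fix a rational $p>1$. Suppose that $A$ has independent columns and that $A$ and $b$ have integer entries of absolute value at most $U$, where $U\ge4$. Then the set of critical indices can be found exactly with $O(n^c\log\log U)$ arithmetic operations, comparisons and powers, where $c$ is an absolute constant.*

**Proof.** We use the following case of [4, Theorem 14.16]. Consider an existential formula over the reals with $k$ quantified variables and one free variable. If its polynomials have degree at most $\Delta\ge2$ and integer coefficients of at most $\tau$ bits, then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of $\tau\Delta^{O(k)}$ bits.

Write $p-1=a/a'$ with positive integers $a,a'$. The equation $y_i=\varphi'(r_i)$ is equivalent to $y_i^{2a'}=r_i^{2a}$ together with $y_ir_i\ge0$. So (2) defines the single number $\alpha_j^*$ by such a formula, with $k=O(n)$, $\Delta=O(1)$ and $\tau=O(\log U)$. A quantifier-free formula defining a single point must contain a nonzero polynomial vanishing there. By Cauchy's bound on roots, either $\alpha_j^*=0$ or $\alpha_j^*\ge\gamma$, where $\gamma=U^{-2^{Cn}}$.

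Cramer's rule, applied to a nonsingular $m\times m$ submatrix of $A$, gives

$$\|\alpha-\alpha^*\|_\infty\le(nU)^n\|A\alpha-A\alpha^*\|_p .$$

Apply Theorem 2 with $\varepsilon=\gamma(nU)^{-n-1}/4$. Since $\|b\|_p\le nU$, we get $\|\alpha-\alpha^*\|_\infty\le\gamma/4$. Hence $j$ is critical exactly when $\alpha_j>\gamma/2$. The operation count follows from $\log\log(1/\varepsilon)=O(n+\log\log U)$. ∎

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression", *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms* (2019).

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than simplex", *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

[3] J.W. Barrett and W.B. Liu, "Finite element approximation of the $p$-Laplacian", *Mathematics of Computation* 61 (1993) 523–537.

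[4] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd edition (Springer, Berlin, 2006).

[5] S. Bubeck, M.B. Cohen, Y.T. Lee and Y. Li, "An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time", *Proceedings of the 50th ACM Symposium on Theory of Computing* (2018).

[6] A. Çivril and M. Magdon-Ismail, "On selecting a maximum volume sub-matrix of a matrix and related problems", *Theoretical Computer Science* 410 (2009) 4801–4811.

[7] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465 (2026).

[8] J. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential", arXiv:1710.02608 (2017).

[9] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680 (2026).

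[10] S. Fujishige, T. Kitahara and L.A. Végh, "An update-and-stabilize framework for the minimum-norm-point problem", arXiv:2211.02560 (2022).

[11] B. Gärtner, "A subexponential algorithm for abstract optimization problems", *SIAM Journal on Computing* 24 (1995) 1018–1035.

[12] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm", *Mathematical Programming* 46 (1990) 225–236.

[13] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations", arXiv:2612.15390 (2026).

[14] K.G. Murty and Y. Fathi, "A critical index algorithm for nearest point problems on simplicial cones", *Mathematical Programming* 23 (1982) 206–215.

[15] B. Natura, "Circuit diameter of polyhedra is strongly polynomial", arXiv:2602.06958 (2026).

[16] OpenAI, "Strongly polynomial linear programming", preprint (2026).

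[17] T. Radzik, "Fractional combinatorial optimization", in: D.-Z. Du and P.M. Pardalos, eds., *Handbook of combinatorial optimization* (Kluwer, Boston, 1998).
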